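\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\ccc}{C}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}

\title{A three-point inequality for reward functionals\\ of Markovian randomized stopping times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Schultz's regularity theorem for the reward of a linear It\^o diffusion stopped at a Markovian randomized time. Continuity and continuous differentiability both follow from one inequality between the values of the reward at three points. For the $\ccc^1$ property on an open interval without forced stopping it suffices that the reward is finite, the payoff is locally bounded and the stopping measure has no atoms. The original hypotheses imply finiteness when the payoff is bounded on the interval. An example shows that otherwise it has to be assumed.
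\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 60G40; secondary 60J55, 60J60\\
\textit{key words:} randomized stopping, linear diffusion, local time, scale function, differentiability}

\section{Introduction}

Equilibria of stopping games are often found by computing the expected reward
\[
J_\tau(x):=\Ex_x[e^{-r\tau}g(X_\tau)]
\]
of a candidate strategy $\tau$. Here $X$ is a linear diffusion with generator $L$, $g$ is a payoff function and $r\ge0$. A natural class of candidates is formed by the \emph{Markovian randomized stopping times}, see \cite{CKS,DGM}. The basic example stops at rate $\psi(X_t)$ while $X$ is in an interval $(a,b)$, and at once when $X$ leaves it. For regular data the reward then solves
\begin{equation}\label{eq:introode}
(L-r-\psi)J_\tau=-\psi g\quad\text{on }(a,b).
\end{equation}
When $\psi$ has jumps, as in \cite{CKS}, one solves \eqref{eq:introode} between the jumps and joins the pieces by matching values and first derivatives. This requires $J_\tau$ to be $\ccc^1$.

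Schultz \cite[Theorem 1]{Schultz} established this property for H\"older continuous $g$ and piecewise H\"older continuous $\psi$, along with criteria for $J_\tau$ to be continuous and to be $\ccc^2$. His proof treats continuity first and takes the $\ccc^2$ statement from \cite[Theorem 13.16]{Dynkin}. It then adapts three of Dynkin's theorems on generators of subprocesses to place $J_\tau$ in the domain of the characteristic operator, and excludes kinks by local time asymptotics.

Related regularity results are usually read off from an equation or a representation. Kac's method uses an integral equation with the Green kernel, see \cite{FP} and, for Brownian motion with a piecewise continuous rate, \cite[Section 4.4]{KS}. Lamberton and Zervos \cite{LZ} show that potentials of additive functionals solve differential equations in the sense of measures. Salminen and Ta \cite{ST} use the Riesz representation to trace kinks of excessive functions to atoms. Ruf \cite{Ruf} treats Feynman--Kac semigroups with bounded Borel potentials by spectral theory.

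The point of this note is that continuity and the $\ccc^1$ property need neither an equation nor a Green kernel. Take the basic example with $X$ a Brownian motion and $r=0$. If $a\le c<x<d\le b$ are real and $M$ bounds $|g|$ on $(c,d)$ and $|J_\tau|$ at $c$ and $d$, then
\[
\left|\frac{J_\tau(d)-J_\tau(x)}{d-x}-\frac{J_\tau(x)-J_\tau(c)}{x-c}\right|\le 4M\int_c^d\psi(y)\,dy .
\]
Indeed, $J_\tau(x)$ differs from the chord over $[c,d]$ only because $\tau$ may occur before $X$ leaves $(c,d)$, and Tanaka's formula bounds the probability of this event. The inequality says that difference quotients are bounded, which gives continuity, and that they satisfy the Cauchy criterion, which gives the $\ccc^1$ property. As only three values of $J_\tau$ enter, no regularity has to be known beforehand. The $\ccc^2$ statement is proved separately by the usual verification argument.

Reading exit distributions as chords in natural scale is a classical idea. It underlies the description of excessive functions as concave functions in \cite{DY,DK}. In view of \cite{LZ,ST} it is also to be expected that only atoms of the stopping measure can cause kinks, and such kinks appear in \cite{DGM}. Our contribution is the short proof.

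\section{General framework}

We work in the setting of \cite{Schultz}. Thus $X=(X_t)_{t\ge0}$ is a regular diffusion with infinite lifetime on an interval $I\subset\R$, and in the interior of $I$ it satisfies
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t ,
\]
where $W$ is a Brownian motion and $\mu:I\to\R$, $\sigma:I\to(0,\infty)$ are Lipschitz continuous. We write $\PR_x$ and $\Ex_x$ for the process started at $x$, $\theta$ for the shift, $\f^X_\infty$ for the $\sigma$-algebra generated by $X$, and $Lf:=\frac12\sigma^2f''+\mu f'$. We fix $y_0\in I$ and a scale function $s$ with
\[
s'(y)=\exp\Big(-\int_{y_0}^y\frac{2\mu(z)}{\sigma^2(z)}\,dz\Big).
\]
Then $s\in\ccc^2(I)$, $s'>0$ and $Ls=0$. This includes the endpoints that belong to $I$.

Let $(l^y_t)$ be the jointly continuous semimartingale local time of $X$, and let $E$ be a standard exponential random variable independent of $X$. For a set $D$ open in $I$ and a Radon measure $\lambda$ on $D$ put $\tau^D:=\inf\{t\ge0:X_t\notin D\}$ and
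\[
A_t:=\int_D l^y_t\,\lambda(dy)+\infty\ind{\tau^D\le t},\qquad
\tau^{D,\lambda}:=\inf\{t\ge0:A_t\ge E\}.
\]
The times $\tau=\tau^{D,\lambda}$ are the Markovian randomized stopping times. Given a measurable $g:I\to\R$ and $r\ge0$, we define $J_\tau$ as in the introduction, with payoff $0$ on $\{\tau=\infty\}$. We call $J_\tau(x)$ \emph{finite} if $e^{-r\tau}g(X_\tau)$ is $\PR_x$-integrable.

We use the following standard facts, see \cite[Chapter VI, \S1]{RY}. The process $l^y$ is additive and increases only when $X=y$. Let $[c,d]\subset I$ be compact, $x\in(c,d)$ and $T:=\tau^{(c,d)}$, with $\Ex_x[T]<\infty$. The occupation formula states that $\PR_x$-a.s., for all $t\le T$ and measurable $f\ge0$,
\begin{equation}\label{eq:occ}
\int_0^t f(X_v)\,dv=\int_c^d l^y_t\,\frac{f(y)}{\sigma^2(y)}\,dy .
\end{equation}
If $y\in(c,d)$ and $f:[c,d]\to\R$ is $\ccc^2$ on each of $[c,y]$ and $[y,d]$, the It\^o--Tanaka formula gives
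\begin{equation}\label{eq:tanaka}
\Ex_x[f(X_T)]-f(x)=\Ex_x\Big[\int_0^T\ind{X_t\ne y}Lf(X_t)\,dt\Big]+\frac{f'(y+)-f'(y-)}2\,\Ex_x[l^y_T].
\end{equation}
The stochastic integral has mean zero because $f'\sigma$ is bounded on $[c,d]$ and $\Ex_x[T]<\infty$.

\section{Main result}

\begin{theorem}\label{thm:main}
Let $\tau=\tau^{D,\lambda}$ and $\inf I\le a<b\le\sup I$. Assume that $(a,b)\subset D$ and that $\Ex_x[\tau^{(a,b)}]<\infty$ for every $x\in(a,b)$.
\begin{enumerate}[(i)]
\item Suppose that $g$ is bounded on $(a,b)$ and $J_\tau$ is finite on $I\cap\{a,b\}$. Then $J_\tau$ is finite and bounded on $I\cap[a,b]$. If also $\lambda((a,b))<\infty$, then $J_\tau$ is locally Lipschitz, and hence continuous, on $I\cap[a,b]$.
\item Suppose that $J_\tau$ is finite on $(a,b)$, $g$ is continuous on $(a,b)$ and $\lambda|_{(a,b)}=\rho\sigma^{-2}dx$ with a continuous $\rho:(a,b)\to[0,\infty)$. Then $J_\tau$ is $\ccc^2$ on $(a,b)$ and solves $(L-r-\rho)J_\tau=-\rho g$ there.
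\item Suppose that $J_\tau$ is finite on $(a,b)$, $g$ is locally bounded on $(a,b)$ and $\lambda$ has no atoms in $(a,b)$. Then $J_\tau$ is $\ccc^1$ on $(a,b)$.
\end{enumerate}
\end{theorem}

\begin{remark*}
The three parts correspond to those of \cite[Theorem 1]{Schultz}. Part (i) has the same hypotheses as there. In (ii) and (iii), \cite{Schultz} assumes that $g$ is H\"older continuous on $(a,b)$, that $J_\tau$ is finite on $I\cap\{a,b\}$, and that $\lambda|_{(a,b)}=\frac\psi\sigma dx$ with $\psi$ H\"older continuous or piecewise H\"older continuous, respectively. Such a measure has no atoms, and in the first case $\rho=\psi\sigma$ is continuous. If $g$ is bounded on $(a,b)$, which is automatic for a bounded interval, then $J_\tau$ is finite on $(a,b)$ by the first assertion of (i). So all our hypotheses hold.

For unbounded $g$ we obtain the conclusions of \cite{Schultz} whenever $J_\tau$ is finite on $(a,b)$. This condition is clearly necessary. It has to be understood in \cite{Schultz} as well, unless H\"older functions are bounded by convention. To see this, take
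\[
I=(0,\infty),\quad D=(a,b)=(1,\infty),\quad \mu(x)=\tfrac x4,\quad\sigma(x)=g(x)=x,\quad\psi(x)=\tfrac1{4x},\quad r=0 .
\]
Then $J_\tau(1)=1$, and for $x>1$ we have $X_t=xe^{W_t-t/4}$, $\Ex_x[\tau^D]=4\log x$ and $\tau=(4E)\wedge\tau^D$. By Girsanov's theorem,
\[
e^{-t/4}\,\Ex_x[\ind{t<\tau^D}X_t]=x\,\PR\big(\log x+W_v+\tfrac34v>0\text{ for all }v\le t\big)\ge x(1-x^{-3/2}).
\]
Integrating against $\frac14dt$ over $(0,\infty)$ gives $J_\tau(x)=\infty$.
\end{remark*}

From now on $\tau$, $a$ and $b$ satisfy the general assumptions of Theorem \ref{thm:main}, and $J:=J_\tau$. The first lemma restarts $\tau$ at an exit time. This is the known Markov property of $\tau$, see \cite{CKS,DGM}, which is also used in \cite{Schultz}. We include the proof.

\begin{lemma}\label{lem:restart}
Let $a\le c<d\le b$ and $T:=\tau^{(c,d)}$. Suppose that, for some $M<\infty$,
\begin{equation}\label{eq:M}
|g|\le M\text{ on }(c,d)\qquad\text{and}\qquad|J|\le M\text{ on }I\cap\{c,d\}.
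\end{equation}
Then for every $x\in(c,d)$ we have, $\PR_x$-a.s.,
\begin{equation}\label{eq:survive}
\PR_x(\tau\ge T\mid\f^X_\infty)=e^{-A_{T-}},\qquad A_{T-}=\int_{(c,d)}l^y_T\,\lambda(dy).
\end{equation}
Moreover $J(x)$ is finite, $|J(x)|\le M$ and
\begin{equation}\label{eq:restart}
J(x)=\Ex_x\big[\ind{\tau<T}e^{-r\tau}g(X_\tau)+\ind{\tau\ge T}e^{-rT}J(X_T)\big].
\end{equation}
\end{lemma}

\begin{proof}
Almost surely $T\le\tau^{(a,b)}<\infty$, so $X_T\in I\cap\{c,d\}$. Also $T\le\tau^D$, and $l^y_T=0$ for $y\notin(c,d)$. This gives the formula for $A_{T-}$ by monotone convergence, and
\[
A_{T+t}=A_{T-}+A_t\circ\theta_T,\qquad t\ge0,
\]
by additivity. Outside the null set $\{E=A_{T-}\}$ the events $\{\tau\ge T\}$ and $\{E>A_{T-}\}$ agree, which proves \eqref{eq:survive}. On the latter event
\[
\tau-T=\inf\{t\ge0:A_t\circ\theta_T\ge E-A_{T-}\}.
\]
Given $X$ and this event, $E-A_{T-}$ is again standard exponential. Hence, by the strong Markov property of $X$, given the path up to $T$ and the event $\{\tau\ge T\}$, the variable $e^{-r(\tau-T)}g(X_\tau)$ has the law of $e^{-r\tau}g(X_\tau)$ under $\PR_{X_T}$. There are at most two such laws, and they are integrable by \eqref{eq:M}. On $\{\tau<T\}$ we have $|g(X_\tau)|\le M$. So $J(x)$ is finite and \eqref{eq:restart} holds. The integrand in \eqref{eq:restart} is bounded by $M$ in absolute value.
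\end{proof}

The second lemma is the key step. Define the slopes of $J$ in natural scale and a Radon measure $\kappa$ on $(a,b)$ by
\[
Q(y,z):=\frac{J(z)-J(y)}{s(z)-s(y)}\quad(y<z),\qquad
\kappa(dy):=\frac{\lambda(dy)+r\sigma^{-2}(y)\,dy}{s'(y)} .
\]

\begin{lemma}\label{lem:slopes}
Let $c<d$ be points of $I\cap[a,b]$ such that \eqref{eq:M} holds and $\lambda((c,d))<\infty$. Then $\kappa((c,d))<\infty$ and
\begin{align}
|Q(x,d)-Q(c,x)|&\le4M\kappa((c,d))&&\text{for }c<x<d,\label{eq:three}\\
|Q(y,z)-Q(c,d)|&\le8M\kappa((c,d))&&\text{for }c\le y<z\le d.\label{eq:four}
\end{align}
\end{lemma}

\begin{proof}
Since $1/s'$ and $\sigma^{-2}$ are bounded on $[c,d]$, we have $\kappa((c,d))<\infty$. Let $x\in(c,d)$ and $T:=\tau^{(c,d)}$. By \eqref{eq:tanaka} we have $\Ex_x[s(X_T)]=s(x)$, that is,
\[
w:=\PR_x(X_T=d)\,\big(s(d)-s(x)\big)=\PR_x(X_T=c)\,\big(s(x)-s(c)\big).
\]
The two probabilities add up to $1$, so $w>0$ and
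\begin{equation}\label{eq:chord}
\Ex_x[J(X_T)]-J(x)=w\,\big(Q(x,d)-Q(c,x)\big).
\end{equation}
On the other hand \eqref{eq:restart}, \eqref{eq:survive} and the inequality $1-e^{-v}\le v$ give
\begin{equation}\label{eq:defect}
\big|\Ex_x[J(X_T)]-J(x)\big|\le2M\,\PR_x(\tau<T)+M\,\Ex_x[1-e^{-rT}]\le2M\,\Ex_x[A_{T-}+rT].
\end{equation}
For $y\in(c,d)$ apply \eqref{eq:tanaka} to $f=|s-s(y)|$. Here $Lf=0$ away from $y$, and $f'$ jumps by $2s'(y)$ at $y$. With the triangle inequality we get
\[
s'(y)\,\Ex_x[l^y_T]=\Ex_x\big[|s(X_T)-s(y)|\big]-|s(x)-s(y)|\le\Ex_x\big[|s(X_T)-s(x)|\big]=2w .
\]
By \eqref{eq:survive}, \eqref{eq:occ} and Tonelli's theorem it follows that
\[
\Ex_x[A_{T-}+rT]=\int_{(c,d)}s'(y)\,\Ex_x[l^y_T]\,\kappa(dy)\le2w\,\kappa((c,d)).
\]
Inserting this and \eqref{eq:chord} into \eqref{eq:defect} and dividing by $w$ proves \eqref{eq:three}.

The slope $Q(c,d)$ is a convex combination of $Q(c,x)$ and $Q(x,d)$. So by \eqref{eq:three}, moving one endpoint of $[c,d]$ inwards changes the slope by at most $4M\kappa((c,d))$. The same bound applies to $[c,z]$, because $|J(z)|\le M$ by Lemma \ref{lem:restart}. Passing from $[c,d]$ to $[c,z]$ and then to $[y,z]$ proves \eqref{eq:four}.
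\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Lemma \ref{lem:restart} with $(c,d)=(a,b)$ shows that $J$ is finite and bounded on $I\cap[a,b]$. If $\lambda((a,b))<\infty$, then \eqref{eq:four} shows that the slopes $Q(y,z)$ are bounded on every compact interval $[c,d]\subset I\cap[a,b]$, endpoints included. As $s$ is Lipschitz on $[c,d]$, so is $J$.

\medskip
(ii) Let $a<c<d<b$, $x\in(c,d)$, $T:=\tau^{(c,d)}$ and $B_t:=\int_0^t(r+\rho(X_v))\,dv$ for $t\le T$. By \eqref{eq:occ} we have $A_t=\int_0^t\rho(X_v)\,dv$ for $t<T$. So, given $\f^X_\infty$, the law of $\tau$ has density $\rho(X_t)e^{-A_t}$ on $[0,T)$. Thus \eqref{eq:survive} and \eqref{eq:restart} say that $u=J$ satisfies
\begin{equation}\label{eq:fk}
u(x)=\Ex_x\Big[\int_0^Te^{-B_t}\rho(X_t)g(X_t)\,dt+e^{-B_T}u(X_T)\Big],\qquad x\in(c,d).
\end{equation}
A function on $[c,d]$ satisfying \eqref{eq:fk} is determined by $u(c)$ and $u(d)$.

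The linear equation $(L-r-\rho)u=-\rho g$ has continuous coefficients on $[c,d]$, and $\sigma>0$. Its solutions $u\in\ccc^2([c,d])$ therefore form a two-dimensional affine space. Each of them satisfies \eqref{eq:fk}, by It\^o's formula for $e^{-B_t}u(X_t)$ and $\Ex_x[T]<\infty$. Hence the affine map $u\mapsto(u(c),u(d))$ from this space to $\R^2$ is injective, and so it is onto. The solution with boundary values $J(c)$ and $J(d)$ coincides with $J$ on $[c,d]$. As $c$ and $d$ were arbitrary, the claim follows.

\medskip
(iii) Let $x\in(a,b)$. By Lemma \ref{lem:restart} some $M<\infty$ bounds both $|g|$ and $|J|$ on a compact neighbourhood of $x$ in $(a,b)$. By \eqref{eq:four}, for small $h>0$ any two slopes $Q(y,z)$ with $x-h\le y<z\le x+h$ differ by at most
\[
\varepsilon(h):=16M\kappa((x-h,x+h)),
\]
and $\varepsilon(h)\to16M\kappa(\{x\})=0$ as $h\searrow0$. By the Cauchy criterion $Q(y,z)$ has a finite limit $q(x)$ as $y,z\to x$ with $y<z$. Taking $y=x$ or $z=x$ shows that $J$ is differentiable at $x$, with $J'(x)=q(x)s'(x)$. This defines $q$ on all of $(a,b)$. If $|x'-x|<h$, then $q(x')$ and $q(x)$ are both limits of slopes within $[x-h,x+h]$, so $|q(x')-q(x)|\le\varepsilon(h)$. Hence $q$ is continuous, and so is $J'=qs'$.
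\end{proof}

\begin{thebibliography}{99}

\bibitem{CKS} S.~Christensen, M.~Klein and B.~Schultz. On the time consistent solution to optimal stopping problems with expectation constraint. arXiv:2311.05378, 2023.

\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.}, 107:173--212, 2003.

\bibitem{DGM} J.-P.~D\'ecamps, F.~Gensbittel and T.~Mariotti. Mixed-strategy equilibria in the war of attrition under uncertainty. arXiv:2210.08848, 2022.

\bibitem{Dynkin} E.~B.~Dynkin. \emph{Markov Processes}, Vols.~I and II. Springer, 1965.

\bibitem{DY} E.~B.~Dynkin and A.~A.~Yushkevich. \emph{Markov Processes: Theorems and Problems}. Plenum Press, 1969.

\bibitem{FP} P.~J.~Fitzsimmons and J.~Pitman. Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process. \emph{Stochastic Process. Appl.}, 79:117--134, 1999.

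\bibitem{KS} I.~Karatzas and S.~E.~Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{LZ} D.~Lamberton and M.~Zervos. On the optimal stopping of a one-dimensional diffusion. \emph{Electron. J. Probab.}, 18, 2013. arXiv:1207.5491.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{Ruf} J.~Ruf. One-dimensional Feynman--Kac regularity under the Engelbert--Schmidt conditions. arXiv:2608.29854, 2026.

\bibitem{ST} P.~Salminen and B.~Q.~Ta. Differentiability of excessive functions of one-dimensional diffusions and the principle of smooth fit. arXiv:1310.1901, 2013.

\bibitem{Schultz} B.~Schultz. On differentiability of reward functionals corresponding to Markovian randomized stopping times. arXiv:2411.11393, 2024.

\end{thebibliography}

\end{document}
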